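\documentclass[11pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\def\P{\operatorname{\mathbf{P}}}
\def\E{\operatorname{\mathbf{E}}}
\def\R{\mathbb{R}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks[4]

\begin{document}
\title{\textbf{Maxima and minima of arbitrarily dependent Gaussian triangular arrays: when does uncorrelated imply independent?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}~~We study maxima and minima of Gaussian triangular arrays with arbitrary means and covariances. A dimension-free inequality bounds the dependence between two such extremes by their correlation and by the mean absolute covariance between independently sampled extremal locations. Suppose that the standardized extremes have uniformly integrable squares. If their best linear predictors have negligible variance, then the vectors of maxima and minima are asymptotically independent if and only if they are asymptotically uncorrelated. Without the assumption on the predictors, four moments of order at most three for each pair decide whether the maxima with their predictors are asymptotically independent of the minima with theirs. The same moments decide asymptotic independence under Ornstein--Uhlenbeck evolution of the array. For arrays with arbitrary means, factorization of finitely many mixed moments of the maximum and minimum alone is not sufficient.

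{\bf Keywords.}~~Gaussian triangular arrays; maximum and minimum; asymptotic independence; Gaussian correlation inequality; convex functional.
\end{quote}

\section{Introduction}
\label{sec1}

Let $\{(X_{ni1},\dots,X_{nid}),\,1\le i\le k_n,\,n\ge1\}$ be a $d$-variate Gaussian triangular array, with $d$ fixed. The variables of the $n$th row are jointly Gaussian, and their means, variances and correlations are unrestricted. Write $\mathbf M_n=(M_{n1},\dots,M_{nd})$ and $\mathbf m_n=(m_{n1},\dots,m_{nd})$, where
\[
M_{nj}=\max_{1\le i\le k_n}X_{nij},\qquad m_{nj}=\min_{1\le i\le k_n}X_{nij}.
\]

For $n$ independent standard bivariate Gaussian vectors with a common correlation tending to one, H\"usler and Reiss (1989) found the limit law of $\mathbf M_n$, and Liao and Peng (2015) found the joint limit law of $\mathbf M_n$ and $\mathbf m_n$. Maxima of non-identically distributed vectors were treated by Engelke et al.\ (2015). Lu and Peng (2016) let the $i$th vector have correlation $\rho_{ni}=1-h(i/n)/\log n$, with $h$ continuous and positive. At the usual Gumbel levels $\mathbf u_n$ and $\mathbf v_n$ they obtained a limit of the form
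\begin{equation}\label{LP}
\lim_{n\to\infty}\P(\mathbf M_n\le\mathbf u_n,\ \mathbf m_n\le\mathbf v_n)=H(x_2,y_2)\widetilde H(x_1,y_1),
\end{equation}
so the maxima and minima are asymptotically independent. The same factorization appears in Davis (1979) for weakly dependent stationary sequences and in Hashorva and Weng (2013) for stationary Gaussian arrays. Related sufficient conditions for independence of Gaussian extremes are given by Isaev et al.\ (2021) and Bai and Duker (2025).

These factorization theorems rely on independence of the vectors or on weak dependence, such as the condition of Berman (1964). They leave open what causes \eqref{LP} in an array with no such structure, whose marginal limit laws may be unknown. The simplest possible answer is that vanishing correlation is enough, as it is for the Gaussian variables themselves.

Principles of that kind are known in several settings. Uncorrelated variables are independent if they are quadrant dependent (Lehmann, 1966) or associated (Newman, 1980). By Pitt (1982), this covers extremes of arrays with nonnegative covariances. By the Gaussian correlation inequality of Royen (2014), it also covers maxima of absolute values of centered arrays. Nakamura and Tsuji (2025) extended Royen's inequality to convex sets with a common Gaussian barycenter and described the case of equality. In fixed Wiener chaoses, Nourdin and Rosi\'nski (2014) characterized asymptotic independence by covariances of squares. One-sided extremes of a general array belong to none of these classes. They need not be quadrant dependent, the barycenters of their level sets move with the level, and they have components in infinitely many chaoses.

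The purpose of this paper is to show that the principle nevertheless holds, and that only the linear part of the extremes can obstruct it. Let $\widehat f$ denote the best linear predictor of $f-\E f$ from the underlying Gaussian variables. For any two jointly Gaussian maxima or minima $f$ and $g$, scaled to have variance one, we prove
\begin{equation}\label{intro}
\iint\big|\P(f\le x,g\le y)-\P(f\le x)\P(g\le y)\big|\,dx\,dy
\le C\big(|\Cov(f,g)|+\Var\widehat f+\Var\widehat g\big)^{1/7},
\end{equation}
where $C$ is an absolute constant. A finer inequality allows linear parts of any size. Under uniform integrability it leads to a necessary and sufficient condition for the maxima with their predictors to be asymptotically independent of the minima with theirs.

The proof starts from the inequality of Nakamura and Tsuji, which compares two convex sets after each has been translated by the barycenter of the other. The main new step, Lemma \ref{lem2}, is a dimension-free bound for the fluctuations of the gradient of a convex function in terms of its mean Hessian. It allows us to control these translations at all levels by a few moments.

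Section \ref{sec2} contains the statements, and Section \ref{sec3} the proofs.

\section{Main results}
\label{sec2}

Let $Z$ and $Z'$ be independent standard Gaussian vectors in $\R^N$, and let $\mathcal C$ be the class of convex Lipschitz functions on $\R^N$. We also write $f$ for the random variable $f(Z)$. A maximum of finitely many jointly Gaussian variables is of this form, and so is the negative of a minimum. For $f,g\in\mathcal C$ put
\begin{equation}\label{defs}
a_f=\E\nabla f(Z),\qquad \widehat f=\ip{a_f}{Z},\qquad
\kappa(f,g)=\E\big|\ip{\nabla f(Z)}{\nabla g(Z')}\big|,
\end{equation}
and
\[
\Delta(x,y)=\P(f\le x,g\le y)-\P(f\le x)\P(g\le y),\qquad \Delta^-=\max(-\Delta,0).
\]
Gaussian integration by parts shows that $\widehat f$ is the orthogonal projection of $f$ onto the linear functions of $Z$. Throughout, $C$ denotes an absolute constant, which may change from line to line. In particular it depends neither on $N$ nor on any Lipschitz constant.

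\begin{theorem}\label{th1}
Let $f,g\in\mathcal C$ have variance one, and put $\rho=\Cov(f,g)$, $\kappa=\kappa(f,g)$ and $D=\rho-\Cov(\widehat f,\widehat g)$.
\begin{itemize}
\item[(i)] We have
\begin{equation}\label{main1}
\iint\Delta^-\,dx\,dy\le C\kappa^{1/3}
\qquad\mbox{and}\qquad
\iint|\Delta|\,dx\,dy\le\rho+C\kappa^{1/3}.
\end{equation}
\item[(ii)] The numbers $\Cov(f,\widehat g^{\,2})$ and $\Cov(\widehat f^{\,2},g)$ are nonnegative, $0\le D\le1$, and
\begin{equation}\label{main2}
\kappa\le C\Big(|\Cov(\widehat f,\widehat g)|+\Cov(f,\widehat g^{\,2})^{1/2}+\Cov(\widehat f^{\,2},g)^{1/2}+D^{1/2}\log\frac eD\Big),
\end{equation}
where the last term is zero if $D=0$.
\item[(iii)] Inequality \eqref{intro} holds.
\end{itemize}
\end{theorem}

\begin{remark}
The integral of $|\Delta|$ dominates $|\Cov(\psi(f),\chi(g))|$ for all $1$-Lipschitz $\psi$ and $\chi$, and it is unchanged when $f$ or $g$ changes sign. By approximation in $L^2$ and Fatou's lemma, \eqref{intro} extends to suprema and infima of bounded separable Gaussian processes.
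\end{remark}

\begin{remark}
We do not claim that the exponent $1/7$ is optimal, but it cannot be raised above $1/2$. Let $(\xi,\eta)$ be standard bivariate Gaussian with a small correlation $\theta>0$. Put $h(z)=(z-1)_+-z\P(\xi>1)$, $f=h(\xi)$ and $g=h(\eta)$. Then $\widehat f=\widehat g=0$ and $\Cov(f,g)=O(\theta^2)$, while uniformly in $x$ and $y$,
\[
\Delta(x,y)=\theta\,\E[\xi;h(\xi)\le x]\,\E[\xi;h(\xi)\le y]+O(\theta^2).
\]
The coefficient of $\theta$ is positive when $x$ and $y$ are slightly above $\min h=h(1)$.
\end{remark}

We now return to the array. Assume that all $M_{nj}$ and $m_{nj}$ have positive variance, and put
\[
U_{nj}=\frac{M_{nj}-\E M_{nj}}{\sqrt{\Var M_{nj}}},\qquad
V_{nj}=\frac{m_{nj}-\E m_{nj}}{\sqrt{\Var m_{nj}}}.
\]
Let $I_{nj}$ and $J_{nj}$ be the indices at which $M_{nj}$ and $m_{nj}$ are attained, with ties broken uniformly at random. The quantities in \eqref{defs} are then explicit. The predictor of a maximum is the weighted mean
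\[
\widehat M_{nj}=\sum_i\P(I_{nj}=i)\,(X_{nij}-\E X_{nij}),
\]
and $\widehat m_{nj}$ is obtained by using $J_{nj}$ instead. Division by the standard deviations of $M_{nj}$ and $m_{nj}$ gives $\widehat U_{nj}$ and $\widehat V_{nj}$. Moreover,
\begin{equation}\label{kn}
\kappa_{njl}:=\kappa(U_{nj},-V_{nl})
=\frac{\sum_{i,i'}\P(I_{nj}=i)\P(J_{nl}=i')\,|\Cov(X_{nij},X_{ni'l})|}{\sqrt{\Var M_{nj}\,\Var m_{nl}}}.
\end{equation}
Boldface letters denote the corresponding $d$-vectors. Two tight sequences of random vectors are called \emph{asymptotically independent} if they are independent in every subsequential joint weak limit.

The Ornstein--Uhlenbeck evolution of the $n$th row is the stationary Gaussian process $X_{nij}(t)$ with the same means and with
\[
\Cov(X_{nij}(s),X_{ni'l}(t))=e^{-|s-t|}\Cov(X_{nij},X_{ni'l}).
\]
Its standardized maxima and minima are denoted by $\mathbf U_n(t)$ and $\mathbf V_n(t)$. For the necessity statements only, we use the condition
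\begin{equation}\label{UI}
\{U_{nj}^2,\ V_{nj}^2:\ n\ge1,\ 1\le j\le d\}\quad\mbox{is uniformly integrable.}
\end{equation}

\begin{theorem}\label{th2}
For a Gaussian triangular array as above, consider the following statements.
\begin{itemize}
\item[(i)] For all $j$ and $l$, $\Corr(M_{nj},m_{nl})\to0$ and $\kappa_{njl}\to0$.
\item[(ii)] For all $j$ and $l$, the four covariances
\[
\Cov(U_{nj},V_{nl}),\quad \Cov(\widehat U_{nj},\widehat V_{nl}),\quad
\Cov(U_{nj},\widehat V_{nl}^{\,2}),\quad \Cov(\widehat U_{nj}^{\,2},V_{nl})
\]
tend to zero.
\item[(iii)] $(\mathbf U_n,\widehat{\mathbf U}_n)$ and $(\mathbf V_n,\widehat{\mathbf V}_n)$ are asymptotically independent.
\item[(iv)] For all fixed $t_1,\dots,t_p$, the vectors $(\mathbf U_n(t_1),\dots,\mathbf U_n(t_p))$ and $(\mathbf V_n(t_1),\dots,\mathbf V_n(t_p))$ are asymptotically independent.
\end{itemize}
Then (i) and (ii) are equivalent, and they imply (iii) and (iv). Under \eqref{UI}, all four statements are equivalent.
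\end{theorem}

\begin{corollary}\label{cor1}
Suppose that $\Var\widehat M_{nj}=o(\Var M_{nj})$ and $\Var\widehat m_{nj}=o(\Var m_{nj})$ for every $j$. If
\begin{equation}\label{unc}
\Corr(M_{nj},m_{nl})\to0\qquad\mbox{for all }j,l,
\end{equation}
then $\mathbf U_n$ and $\mathbf V_n$ are asymptotically independent. Under \eqref{UI}, condition \eqref{unc} is also necessary.
\end{corollary}

The next corollary gives the limit laws of the range and the midrange. It also shows that, for homogeneous arrays with a negligible sample mean, an averaged condition of Berman's type is necessary for independence. We omit the index $j$ when $d=1$.

\begin{corollary}\label{cor2}
Let $d=1$, let the array be centered, put $v_n=\Var M_n$, and suppose that $\Var\widehat M_n=o(v_n)$.
\begin{itemize}
\item[(i)] If $\Cov(M_n,m_n)=o(v_n)$ and $U_n\stackrel{d}{\to}U$, then
\[
v_n^{-1/2}\big(M_n-m_n-2\E M_n,\ M_n+m_n\big)\stackrel{d}{\to}(U+U',\ U-U'),
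\]
where $U'$ is an independent copy of $U$.
\item[(ii)] Suppose that the law of each row is invariant under a transitive group of permutations of its indices. Then $\widehat M_n$ is the sample mean. If \eqref{UI} holds and $U_n$, $V_n$ are asymptotically independent, then
\[
\frac1{k_n^2}\sum_{i,i'}|\Cov(X_{ni},X_{ni'})|=o(v_n).
\]
\end{itemize}
\end{corollary}

\begin{remark}
In the model of Lu and Peng (2016), the extremal locations are uniform and the variances of the extremes are of order $1/\log n$. Hence $\kappa_{njl}=O(n^{-1}\log n)$. If all $\rho_{ni}\ge0$, then $\Cov(U_{nj},-V_{nl})\le0$ by Pitt (1982), and \eqref{main1} forces this covariance to tend to zero. So the independence in \eqref{LP} is an instance of Theorem \ref{th2}.
\end{remark}

\begin{remark}
Only convexity is used, so the argument also applies to maxima over blocks, overlapping or not. By \eqref{main2}, Lemma \ref{lem4} below and induction, any fixed number of standardized Gaussian maxima with vanishing predictors and vanishing pairwise correlations are asymptotically \emph{mutually} independent.
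\end{remark}

When the predictors are not negligible, Theorem \ref{th2} does not characterize the independence of $\mathbf U_n$ and $\mathbf V_n$ alone. Our last result describes the two obstacles. Independence can then arise from a cancellation, and factorization of finitely many mixed moments does not imply it.

\begin{theorem}\label{th3}
Let $d=1$.
\begin{itemize}
\item[(i)] There is a centered array satisfying \eqref{UI} for which $U_n$ and $V_n$ are asymptotically independent, although $\Cov(\widehat U_n,\widehat V_n)=1/2$ for all $n$.
\item[(ii)] For every $K\ge1$ there is an array, with non-identical means and satisfying \eqref{UI}, such that $(U_n,V_n)$ converges in distribution and with all moments to a dependent pair $(U,V)$ with
\[
\E[U^jV^l]=\E U^j\,\E V^l,\qquad 1\le j,l\le K.
\]
\end{itemize}
\end{theorem}

\section{Proofs}
\label{sec3}

Let $\gamma$ be the standard Gaussian measure and $\varphi$ its density, in any dimension. We use the following published results.
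\begin{itemize}
\item Marginals of log-concave functions are log-concave (Pr\'ekopa, 1973).
\item For origin-symmetric convex sets, $\gamma(K\cap L)\ge\gamma(K)\gamma(L)$ (Royen, 2014). Integration over level sets gives $\int uv\,d\gamma\ge\int u\,d\gamma\int v\,d\gamma$ for even log-concave $u$ and $v$.
\item For i.i.d.\ centered random vectors with a bounded density and a nonsingular covariance matrix, the densities of the normalized sums converge uniformly to the limiting Gaussian density (Bhattacharya and Rao, 1976, Theorem 19.1).
\item Hoeffding's identity $\Cov(f,g)=\iint\Delta\,dx\,dy$ holds for square integrable variables (see Lehmann, 1966).
\end{itemize}

For $f\in\mathcal C$ put $\sigma_f=\sqrt{\Var f}$ and $H_f=\E[(ZZ^{T}-I)f(Z)]$. If $f$ is smooth with bounded second derivatives, then $H_f=\E\nabla^2f$. By approximation, $H_f$ is always positive semidefinite. From the definition,
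\begin{equation}\label{H}
w^TH_fw=\Cov(f,\ip wZ^2)\le\sqrt2\,\sigma_f|w|^2,\qquad w\in\R^N.
\end{equation}

Call $f$ \emph{regular} if $f(z)=f_0(z)+\varepsilon z_0$ for some coordinate $z_0$ and some $\varepsilon>0$, where $f_0$ is smooth and convex, has bounded first and second derivatives, and does not depend on $z_0$. The distribution function $F$ of a regular $f$ is smooth, with $F'>0$. For a bounded $W$ not depending on $Z_0$,
\begin{equation}\label{cond}
\frac{d}{dx}\E[W;f\le x]=F'(x)\E[W\mid f=x]=\E\Big[\frac W\varepsilon\,\varphi\Big(\frac{x-f_0}{\varepsilon}\Big)\Big].
\end{equation}
Given $f,g\in\mathcal C$, add two coordinates and consider the regular functions
\[
\E f(z+\varepsilon Z')+\varepsilon z_0,\qquad \E g(z+\varepsilon Z')+\varepsilon z_0'.
\]
As $\varepsilon\to0$ they converge to $f$ and $g$ in $L^2$, and their gradients converge boundedly and almost everywhere. Hence $\sigma$, $a$, $H$ and $\kappa$ converge, and $\Delta$ converges almost everywhere. With Fatou's lemma, this reduces Lemma \ref{lem2} and the first inequality of \eqref{main1} to regular functions.

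By Pr\'ekopa's theorem, the distribution function $F$ of any $f\in\mathcal C$ is log-concave. Suppose that $\E f=0$ and $\sigma_f\le1$. Chebyshev's inequality gives $F(-2)\le1/4$ and $F(2)\ge3/4$, so
\begin{equation}\label{tail1}
F(x)\le3^{(x+2)/4},\qquad x\le-2.
\end{equation}
If $f$ is also regular, define $x_\eta$ by $F(x_\eta)=\eta$. Both quartiles lie in $[-2,2]$, so the slope of $\log F$ to the left of the lower quartile is at least $(\log3)/4$. Thus
\begin{equation}\label{tail2}
F(x)\le\eta\,3^{-(x_\eta-x)/4},\qquad x\le x_\eta,\quad 0<\eta\le1/4.
\end{equation}

The first lemma is a form of the centered correlation inequality of Nakamura and Tsuji (2025). For completeness we derive it from Royen's theorem. Self-convolution arguments of this kind go back to K.~Ball and are also used by Nakamura and Tsuji.

\begin{lemma}\label{lem1}
Let $K$ and $L$ be closed convex sets of positive Gaussian measure, and put $\alpha=\E[Z\mid Z\in K]$ and $\beta=\E[Z\mid Z\in L]$. Then
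\[
\P(Z-\beta\in K,\ Z-\alpha\in L)\ge e^{-\ip\alpha\beta}\gamma(K)\gamma(L).
\]
\end{lemma}

\noindent{\bf Proof.}
Let $u(x)=\gamma(K)^{-1}\mathbf 1_K(x+\alpha)\exp(-\ip\alpha x-|\alpha|^2/2)$. This function is log-concave, and $u\varphi$ is the bounded, centered density of $Z-\alpha$ given $Z\in K$. Define $v$ in the same way from $L$ and $\beta$. The substitution $z=x+\alpha+\beta$ gives
\[
\int uv\,d\gamma=\frac{e^{\ip\alpha\beta}\,\P(Z-\beta\in K,\ Z-\alpha\in L)}{\gamma(K)\gamma(L)},
\]
so we must show that $\int uv\,d\gamma\ge1$. Put
\[
(Tu)(x)=\int u\Big(\frac{x+y}{\sqrt2}\Big)u\Big(\frac{x-y}{\sqrt2}\Big)\,d\gamma(y).
\]
For each $x$ the integrand is even and log-concave in $y$. Rotation invariance of $\gamma\otimes\gamma$ and Royen's inequality in $y$ give
\[
\Big(\int uv\,d\gamma\Big)^2\ge\int(Tu)(Tv)\,d\gamma .
\]
The functions $Tu$ and $Tv$ are again log-concave. Therefore $(\int uv\,d\gamma)^{2^k}\ge\int(T^ku)(T^kv)\,d\gamma$ for all $k$.

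Now $(T^ku)\varphi$ is the density of the normalized sum of $2^k$ independent vectors with density $u\varphi$. By the local limit theorem, $T^ku$ and $T^kv$ converge pointwise to positive functions. Fatou's lemma yields $\liminf_k(\int uv\,d\gamma)^{2^k}>0$, which proves the claim.
\qed

\begin{lemma}\label{lem2}
For $f\in\mathcal C$ and every matrix $A$ with $N$ columns,
\begin{equation}\label{grad}
\E|A(\nabla f-a_f)|\le\sqrt{8\pi\,\sigma_f\tr(AH_fA^T)}.
\end{equation}
If in addition $\E f=0$ and $\sigma_f=1$, then with $\psi(x)=\log(1+e^x)$,
\begin{equation}\label{grad2}
|Aa_f|\le C\sqrt{\tr(AH_fA^T)}+C\sqrt{\tr(AH_{\psi\circ f}A^T)}.
\end{equation}
\end{lemma}

\noindent{\bf Proof.}
We may assume that $f$ is regular and $\E f=0$. Fix a level $x$ and a vector $w$. Put $S=\ip{\nabla f}{w}$ and $b=\E[S\mid f\le x]$, and consider
\[
p(s)=\E\big(x+bs-f(Z+sw)\big)_+ ,\qquad s\in\R.
\]
The positive part of a concave function is log-concave, so $p$ is log-concave by Pr\'ekopa's theorem. Integrating first over $Z_0$ shows that $p$ is positive and twice differentiable. By \eqref{cond},
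\begin{align*}
p'(0)&=\E[b-S;f\le x]=0,\\
p''(0)&=F'(x)\E[(S-b)^2\mid f=x]-\E[w^T\nabla^2f\,w;\,f\le x].
\end{align*}
Since $p'(0)=0$, log-concavity forces $p''(0)\le0$. As $\nabla^2f$ is positive semidefinite, we obtain $F'(x)\E[(S-b)^2\mid f=x]\le w^TH_fw$.

Put $Y=A\nabla f$, $B(x)=\E[Y\mid f\le x]$ and $h=\tr(AH_fA^T)$. Summing the last inequality over the rows $w$ of $A$ gives
\begin{equation}\label{level}
F'(x)\,\E\big[|Y-B(x)|^2\mid f=x\big]\le h\qquad\mbox{for every }x.
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{level},
\begin{equation}\label{cs}
\big(\E|Y-B(f)|\big)^2\le\E(\sigma_f^2+f^2)\;\E\frac{|Y-B(f)|^2}{\sigma_f^2+f^2}
\le2\sigma_f^2\int\frac{h\,dx}{\sigma_f^2+x^2}=2\pi\sigma_fh.
\end{equation}

It remains to compare $B(f)$ with $B(\infty)=Aa_f$. Differentiating $F(x)B(x)=\E[Y;f\le x]$ gives
\[
F(x)B'(x)=F'(x)\E[Y-B(x)\mid f=x].
\]
Hence
\[
\E|B(f)-Aa_f|\le\E\int_f^\infty|B'(x)|\,dx=\int F(x)|B'(x)|\,dx\le\E|Y-B(f)|.
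\]
Together with \eqref{cs} and the triangle inequality, this proves \eqref{grad}.

For \eqref{grad2}, note that $\psi'>0$, so $\tr(AH_{\psi\circ f}A^T)\ge\E[\psi''(f)|Y|^2]$. Also $\psi''$ is positive everywhere and bounded away from zero on $[-2,2]$. Since $\P(|f|\le2)\ge3/4$,
\[
\tfrac34|Aa_f|\le\E|Y-Aa_f|+\E[|Y|;|f|\le2]
\le\sqrt{8\pi h}+C\sqrt{\tr(AH_{\psi\circ f}A^T)}.
\]
The proof is complete.
\qed

The convexity statement in the next lemma is the argument behind the inequality of Hu (1997). The idea of bounding a Taylor coefficient with a logarithmic loss follows De et al.\ (2022).

\begin{lemma}\label{lem3}
For $f,g\in\mathcal C$ and $0\le r\le1$, let $Z_r=rZ+\sqrt{1-r^2}Z'$ and $c(r)=\Cov(f(Z),g(Z_r))$. Then
\begin{equation}\label{series}
c(r)=\sum_{k\ge1}c_kr^k,\qquad\sum_{k\ge1}|c_k|\le\sigma_f\sigma_g,\qquad c_1=\ip{a_f}{a_g},\qquad c_2=\tfrac12\tr(H_fH_g).
\end{equation}
With $D=c(1)-c_1$ we have $0\le c(r)-c_1r\le D\le\sigma_f\sigma_g$. If $\sigma_f=\sigma_g=1$, then
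\begin{equation}\label{tau}
\tr(H_fH_g)\le CD\log^2(e/D).
\end{equation}
\end{lemma}

\noindent{\bf Proof.}
The Hermite expansion and the Cauchy--Schwarz inequality give \eqref{series}, and hence $D\le\sigma_f\sigma_g$. For regular functions,
\[
c''(r)=\E\tr\big(\nabla^2f(Z)\nabla^2g(Z_r)\big)\ge0.
\]
By approximation, $c$ is always convex on $[0,1]$. Thus $c(r)-c_1r$ is nonnegative and nondecreasing, and
\[
D=\int_0^1(1-r)c''(r)\,dr\ge\frac12\int_0^{1/2}|c''(r)|\,dr.
\]

Let $\sigma_f=\sigma_g=1$, and let $q$ be the Taylor polynomial of $c''$ of degree $k$. By \eqref{series}, $|c''-q|\le(k+3)^22^{-k-1}$ on $[0,1/2]$. Expand $q$ in the Legendre polynomials of this interval. They are bounded by one, so $|q(0)|\le2(k+1)^2\int_0^{1/2}|q|$. Therefore
\[
\tr(H_fH_g)=q(0)\le2(k+1)^2\big(2D+(k+3)^22^{-k-2}\big).
\]
Take $k=\lceil2\log_2(2/D)\rceil$ if $D>0$, and let $k\to\infty$ if $D=0$.
\qed

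\medskip
\noindent{\bf Proof of Theorem \ref{th1}.}
We may assume that $\E f=\E g=0$. We first prove (ii). The assertions on signs and on $D$ follow from \eqref{H} and Lemma \ref{lem3}. Write
\[
\ip{\nabla f(Z)}{\nabla g(Z')}=\ip{\nabla f(Z)-a_f}{\nabla g(Z')}+\ip{a_f}{\nabla g(Z')-a_g}+\ip{a_f}{a_g}.
\]
Apply \eqref{grad} to $f$, conditionally on $Z'$, with $A=\nabla g(Z')^T$. Then apply it to $g$ with $A=H_f^{1/2}$. The first term has mean absolute value at most
\[
\sqrt{8\pi}\,\E|H_f^{1/2}\nabla g|\le\sqrt{8\pi\,a_g^TH_fa_g}+8\pi\sqrt{\tr(H_fH_g)}.
\]
For the second term, apply \eqref{grad} to $g$ with $A=a_f^T$. Altogether,
\[
\kappa\le|\ip{a_f}{a_g}|+\sqrt{8\pi\,a_g^TH_fa_g}+\sqrt{8\pi\,a_f^TH_ga_f}+8\pi\sqrt{\tr(H_fH_g)}.
\]
Now \eqref{main2} follows from \eqref{H} and \eqref{tau}. In particular $\kappa\le C$.

Next we prove (i). We may assume that $f$ and $g$ are regular, with distribution functions $F$ and $G$. Gaussian integration by parts and \eqref{cond} express the barycenters of their level sets as
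\begin{equation}\label{bary}
\begin{aligned}
\alpha_x&:=\E[Z\mid f\le x]=-\frac{F'(x)}{F(x)}\E[\nabla f\mid f=x],\\
\beta_y&:=\E[Z\mid g\le y]=-\frac{G'(y)}{G(y)}\E[\nabla g\mid g=y].
\end{aligned}
\end{equation}
By Lemma \ref{lem1} and $e^{-s}\ge1-|s|$,
\[
\P\big(f(Z-\beta_y)\le x,\ g(Z-\alpha_x)\le y\big)\ge F(x)G(y)\big(1-|\ip{\alpha_x}{\beta_y}|\big).
\]
Convexity gives $f(Z-\beta_y)\ge f(Z)-\ip{\nabla f(Z)}{\beta_y}$, and similarly for $g$. So the event on the left is contained in
\[
\{f\le x,\ g\le y\}\cup\{x<f\le x+\ip{\nabla f}{\beta_y}\}\cup\{y<g\le y+\ip{\nabla g}{\alpha_x}\}.
\]
It follows that
\begin{equation}\label{point}
\begin{aligned}
\Delta^-(x,y)\le{}&F(x)G(y)|\ip{\alpha_x}{\beta_y}|+\P\big(x<f\le x+\ip{\nabla f}{\beta_y}\big)\\
&+\P\big(y<g\le y+\ip{\nabla g}{\alpha_x}\big).
\end{aligned}
\end{equation}

Fix $0<\eta\le1/4$, and let $F(x_\eta)=G(y_\eta)=\eta$. By \eqref{bary} and Jensen's inequality, the integral of the first term of \eqref{point} over the plane is at most $\kappa$. For fixed $y\ge y_\eta$, the integral of the second term over $x\in\R$ equals
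\[
\E\ip{\nabla f}{\beta_y}_+\le\frac{G'(y)}{\eta}\,\E\Big[|\ip{\nabla f(Z)}{\nabla g(Z')}|\ \Big|\ g(Z')=y\Big].
\]
The integral of this bound over $y$ is $\kappa/\eta$. The third term is treated in the same way, so
\begin{equation}\label{bulk}
\int_{y_\eta}^\infty\int_{x_\eta}^\infty\Delta^-\,dx\,dy\le\frac{3\kappa}{\eta}.
\end{equation}

On the rest of the plane we use two elementary bounds. The first is $\Delta^-\le F(x)G(y)$. The second is $\Delta^-\le\min(1-F(x),G(y))$, which follows from
\[
-\Delta(x,y)=\P(f>x,\ g\le y)-(1-F(x))G(y).
\]
Using the first for $x\le0$ and the second for $x>0$, we get
\[
\int\Delta^-(x,y)\,dx\le G(y)\E|f|+\int_0^\infty\min(x^{-2},G(y))\,dx\le3\sqrt{G(y)}.
\]
By \eqref{tail2}, the integral of this over $y<y_\eta$ is at most $24\sqrt\eta/\log3\le22\sqrt\eta$. The region $x<x_\eta$ is symmetric. With \eqref{bulk},
\[
\iint\Delta^-\,dx\,dy\le\frac{3\kappa}{\eta}+44\sqrt\eta.
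\]
Choose $\eta=\min(1/4,\kappa^{2/3})$, or let $\eta\to0$ if $\kappa=0$. Since $\kappa\le C$, this proves the first inequality in \eqref{main1}. The second follows from $|\Delta|=\Delta+2\Delta^-$ and Hoeffding's identity.

For (iii), put $\delta=|\rho|+|a_f|^2+|a_g|^2\le3$. Then $D\le\delta$ and $D^{1/2}\log(e/D)\le CD^{3/7}$. By \eqref{main2} and \eqref{H}, $\kappa\le C\delta^{3/7}$. Inserting this in \eqref{main1} gives \eqref{intro}. The proof is complete.
\qed

We need one more lemma to pass from two functions to two vectors.

\begin{lemma}\label{lem4}
For each $n$, let $f_{n1},\dots,f_{np},g_{n1},\dots,g_{nq}$ be convex Lipschitz functions of one standard Gaussian vector, whose dimension may depend on $n$. Suppose that they have mean zero and variance at most one. If $\Cov(f_{nj},g_{nl})\to0$ and $\kappa(f_{nj},g_{nl})\to0$ for all $j$ and $l$, then $(f_{n1},\dots,f_{np})$ and $(g_{n1},\dots,g_{nq})$ are asymptotically independent.
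\end{lemma}

\noindent{\bf Proof.}
Let $(\mathbf S,\mathbf T)$ be a subsequential limit, and fix $\lambda\in(0,\infty)^p$ and $\mu\in(0,\infty)^q$. The functions $f=\sum_j\lambda_jf_{nj}$ and $g=\sum_l\mu_lg_{nl}$ are convex and have bounded variances. Moreover $\Cov(f,g)\to0$ and
\[
\kappa(f,g)\le\sum_{j,l}\lambda_j\mu_l\,\kappa(f_{nj},g_{nl})\to0.
\]
After rescaling, \eqref{main1} reads
\[
\iint|\Delta|\,dx\,dy\le\Cov(f,g)+C(\sigma_f\sigma_g)^{2/3}\kappa(f,g)^{1/3},
\]
and this is trivially true if one variance vanishes. By Fatou's lemma, $\ip\lambda{\mathbf S}$ and $\ip\mu{\mathbf T}$ are independent.

By \eqref{tail1}, all coordinates of $(\mathbf S,\mathbf T)$ have exponentially decaying lower tails. Hence, for all sufficiently small positive $\lambda$ and $\mu$,
\[
\E e^{-\ip\lambda{\mathbf S}-\ip\mu{\mathbf T}}=\E e^{-\ip\lambda{\mathbf S}}\,\E e^{-\ip\mu{\mathbf T}}<\infty.
\]
A probability law is determined by its Laplace transform on any nonempty open set where the transform is finite. So $\mathbf S$ and $\mathbf T$ are independent.
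\qed

\medskip
\noindent{\bf Proof of Theorem \ref{th2}.}
Represent the $n$th row as $X_{nij}=\E X_{nij}+\ip{w_{nij}}{Z}$. Then $f=U_{nj}$ and $g=-V_{nl}$ belong to $\mathcal C$. Almost surely, the gradient of $M_{nj}$ is $w_{nij}$ with $i=I_{nj}$, and the gradient of $m_{nl}$ is $w_{nil}$ with $i=J_{nl}$. This gives the formula for the predictors and \eqref{kn}. We keep the notation $f,g$ for a generic pair.

(ii)$\Rightarrow$(i). This is immediate from \eqref{main2}.

(i)$\Rightarrow$(iii). Linear functions are convex. By Jensen's inequality, each of $\kappa(\widehat f,g)$, $\kappa(f,\widehat g)$ and $\kappa(\widehat f,\widehat g)$ is at most $\kappa(f,g)$. The three corresponding covariances equal $\ip{a_f}{a_g}$, and $|\ip{a_f}{a_g}|\le\kappa(f,g)$. Lemma \ref{lem4} therefore applies to $(\mathbf U_n,\widehat{\mathbf U}_n)$ and $(-\mathbf V_n,-\widehat{\mathbf V}_n)$.

(i)$\Rightarrow$(ii). The predictors are Gaussian with variance at most one. So the products $\widehat f\,\widehat g$, $f\widehat g^{\,2}$ and $\widehat f^{\,2}g$ are bounded in $L^{3/2}$, and (iii) implies that the last three covariances in (ii) tend to zero. The first tends to zero by (i).

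(i)$\Rightarrow$(iv). The evolution is obtained by replacing $Z$ with a standard Ornstein--Uhlenbeck process $Z(t)$. For $s,t\in\{t_1,\dots,t_p\}$ write $Z(t)=B_tW$, where $W$ is standard Gaussian and $B_sB_t^T=rI$ with $r=e^{-|s-t|}$. The functions $f\circ B_s$ and $g\circ B_t$ of $W$ are convex and Lipschitz, and
\[
\kappa(f\circ B_s,\,g\circ B_t)=r\,\kappa(f,g).
\]
Their covariance is $c(r)$, and Lemma \ref{lem3} gives
\[
|c(r)|\le|c_1|+D\le|\Cov(f,g)|+2\kappa(f,g).
\]
So Lemma \ref{lem4} applies again.

From now on assume \eqref{UI}. Then the products $fg$ are uniformly integrable as well, so (iii) implies (ii).

(iv)$\Rightarrow$(ii). Let $\chi$ be either the identity or the function $\psi$ of Lemma \ref{lem2}. By (iv) and \eqref{UI},
\[
\Cov\big(f(Z),\chi(g(Z_r))\big)\to0\qquad\mbox{for every }r\in(0,1].
\]
Since $\chi$ is $1$-Lipschitz, \eqref{series} shows that these power series in $r$ are bounded by one on the complex unit disc. By Vitali's theorem, each of their Taylor coefficients tends to zero. The identity gives
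\[
\Cov(f,g)\to0,\qquad\ip{a_f}{a_g}\to0,\qquad\tr(H_fH_g)\to0,
\]
and $\chi=\psi$ gives $\tr(H_fH_{\psi\circ g})\to0$. Applying \eqref{grad2} to $g$ with $A=H_f^{1/2}$, we obtain $\Cov(f,\widehat g^{\,2})=a_g^TH_fa_g\to0$. Exchanging $f$ and $g$ gives the remaining covariance. The proof is complete.
\qed

\medskip
\noindent{\bf Proof of Corollary \ref{cor1}.}
The standardized predictors are Gaussian with variances tending to zero. By the Cauchy--Schwarz inequality, statement (ii) of Theorem \ref{th2} reduces to \eqref{unc}, and sufficiency follows. Under \eqref{UI}, covariances converge along weakly convergent subsequences, which gives necessity.
\qed

\medskip
\noindent{\bf Proof of Corollary \ref{cor2}.}
A centered row has the same law as its negative. Hence $-m_n\stackrel d=M_n$, $J_n\stackrel d=I_n$ and $\widehat m_n=\widehat M_n$. In case (i), Corollary \ref{cor1} gives $(U_n,-V_n)\stackrel d\to(U,U')$, and the claim follows by taking the sum and the difference. In case (ii), $I_n$ and $J_n$ are uniform, which identifies $\widehat M_n$. Corollary \ref{cor1} gives \eqref{unc}, so statement (ii) of Theorem \ref{th2} holds. Therefore the quantity \eqref{kn} tends to zero, as claimed.
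\qed

\medskip
\noindent{\bf Proof of Theorem \ref{th3}.}
For (i), take independent standard Gaussian variables $Z_0,Z_1,\dots$, and let the $n$th row consist of
\[
Z_0+\big(n(1-2/\pi)\big)^{-1/2}\sum_{i=1}^ns_iZ_i,\qquad s\in\{-1,1\}^n.
\]
Then $M_n=Z_0+R_n$ and $m_n=Z_0-R_n$, where $R_n=(n(1-2/\pi))^{-1/2}\sum_{i=1}^n|Z_i|$ has variance one and bounded fourth central moments. So \eqref{UI} holds. By the central limit theorem, $(U_n,V_n)$ converges to a Gaussian pair with correlation zero. On the other hand, $\widehat U_n=\widehat V_n=Z_0/\sqrt2$.

For (ii), put $L=K+1$ and $h(z)=(z-u)_+$. For a standard Gaussian variable $\xi$ define numbers $w_j$ by
\[
W(\lambda)=\frac{\E[\xi e^{\lambda h(\xi)}]}{\E e^{\lambda h(\xi)}}=\sum_{j\ge1}w_j\frac{\lambda^j}{j!}
\]
near $\lambda=0$. Comparing coefficients gives
\[
w_j=\E[\xi h(\xi)^j]-\sum_{i=1}^{j-1}\binom jiw_i\,\E h(\xi)^{j-i}.
\]
As $u\to\infty$, we have $\E[\xi h(\xi)^j]\sim j!\,u^{-j}\varphi(u)$ and $\E h(\xi)^j=O(\varphi(u))$ for $j\ge1$. By induction $w_j\sim j!\,u^{-j}\varphi(u)$. Fix $u$ so large that $w_1,\dots,w_L$ are positive.

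Let $(\xi,\eta)$ be standard bivariate Gaussian with correlation $\theta$, and let $q_{jl}(\theta)$ be the joint cumulant of order $(j,l)$ of $(h(\xi),h(\eta))$. It is smooth in $\theta\in(-1,1)$. The Hermite expansion gives
\[
\frac{\partial}{\partial\theta}\log\E e^{\lambda h(\xi)+\mu h(\eta)}\Big|_{\theta=0}=W(\lambda)W(\mu).
\]
Hence $q_{jl}(0)=0$ and $q_{jl}'(0)=w_jw_l$ for $j,l\ge1$.

Take independent standard Gaussian pairs $(\xi_{st},\eta_{st})$ with correlations $\theta_{st}$, $1\le s,t\le L$, and put
\[
f=\sum_{s,t}s\,h(\xi_{st}),\qquad g=\sum_{s,t}t\,h(\eta_{st}).
\]
The joint cumulant of order $(j,l)$ of $(f,g)$ is $\sum_{s,t}s^jt^lq_{jl}(\theta_{st})$. Consider the map from $(\theta_{st})$ to these cumulants, $1\le j,l\le L$. It sends the origin to the origin. Its Jacobian there is the Kronecker square of $(w_js^j)_{j,s}$, which is invertible by the Vandermonde determinant.

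By the inverse function theorem, we can choose the $\theta_{st}$ so that the cumulant of order $(L,L)$ is nonzero and all the other $L^2-1$ cumulants vanish. Then $f$ and $g$ are dependent. A moment of order $(j,l)$ is a polynomial in the cumulants of orders at most $(j,l)$, so $\E[f^jg^l]=\E f^j\E g^l$ for $j,l\le K$.

Finally, write $f=\max_iA_i$ and $g=\max_iB_i$ for finite families of jointly Gaussian variables, some of which may be constant. Let the $n$th row consist of all the variables $A_i+n$ and $-B_i-n$. By dominated convergence, $(M_n-n,\,-m_n-n)\to(f,g)$ in every $L^p$, $p<\infty$. Standardizing and changing one sign preserve both the dependence and the factorization of moments. The proof is complete.
\qed

\end{document}
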